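# Exact rate and stalling theorems for a projection method applied to unconstrained skew-adjoint problems

Claude

*Autonomous unpublished manuscript*

**Abstract** Thong, Shehu and Iyiola observed numerically that the speed of their projection method for pseudo-monotone variational inequalities hardly depends on the starting point. We examine this for solvable unconstrained problems with $Ax=g(x)(Kx-f)$, where $K$ is skew-adjoint and $g$ is a scalar function. Suppose first that $K$ is bounded with bounded inverse, and that $g$ is Hölder continuous with values between two positive constants. Then the error quotients have an explicit limit, which depends on the starting point only through the extreme frequencies of the initial residual. Next let $g\equiv1$, let $K$ be possibly unbounded, let the initial residual $r\neq 0$ lie in the domain of every power of $K$, and put $L_n=(\|K^nr\|/\|r\|)^{1/n}$. We prove that every run with $\sum n^{-1}(n/L_n^2)^{1/2}<\infty$ converges in norm to a point that is not a solution. The exponent $1/2$ cannot be increased. If $L_n=O(\sqrt n)$ and $K^{-1}$ is bounded, the logarithm of the reciprocal error has exact order $\sum_{k\le n}L_k^{-2}$.

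**Keywords** Projection and contraction method · Pseudo-monotone mapping · Skew-adjoint operator · Asymptotic rate · Spectral measure

**Mathematics Subject Classification** 47J20 · 65K15 · 65J10 · 47B25

## 1 Introduction

Let $C$ be a closed convex subset of a real Hilbert space $H$. The variational inequality associated with a mapping $A$ asks for $x^*\in C$ with
$$\langle Ax^*,x-x^*\rangle\ge0\quad\forall x\in C.\tag{1}$$
Thong, Shehu and Iyiola [13] proved weak convergence of the following scheme for pseudo-monotone mappings that are uniformly continuous and sequentially weakly continuous. It belongs to the family of projection and contraction methods of He [8], Solodov and Tseng [11] and Sun [12].

---

**Algorithm 1** ([13, Algorithm 2]) Choose $\gamma>0$, $l,\mu\in(0,1)$ and $x_1$.

**Step 1.** Let $\lambda_n$ be the largest $\lambda\in\{\gamma,\gamma l,\gamma l^2,\dots\}$ for which $y=P_C(x_n-\lambda Ax_n)$ satisfies
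$$\lambda\langle Ax_n-Ay,x_n-y\rangle\le\mu\|x_n-y\|^2.\tag{2}$$
Call the accepted point $y_n$. Stop if $y_n=x_n$ or $Ay_n=0$.

**Step 2.** Put $d_n=x_n-y_n-\lambda_n(Ax_n-Ay_n)$ and
$$x_{n+1}=x_n-\beta_nd_n,\qquad\beta_n=\frac{\langle d_n,x_n-y_n\rangle}{\|d_n\|^2}.$$

---

In [13, Remark 4.5] it is reported, on numerical evidence, that neither $x_1$ nor $\mu$ has much influence on the number of iterations. This is not automatic for a method that computes its step from the current residual. Steepest descent, for instance, settles into a cycle of two step sizes, and its asymptotic rate varies with the starting point (Akaike [1]; Pronzato, Wynn and Zhigljavsky [10] in Hilbert space). The classical rate results for projection and contraction methods, such as [3, 11], bound the error from above. They do not say whether a particular run can do better.

**Question:** Can a well-chosen starting point make Algorithm 1 faster than its worst case, or make it converge on a non-Lipschitz problem with insufficiently regular data?

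We study this for $C=H$ and $Ax=g(x)(Kx-f)$, with $K$ skew-adjoint and $g>0$. In $\mathbb R^d$ these are the mappings for which both $A$ and $-A$ are pseudo-monotone [2]. They include unconstrained bilinear saddle point problems and, locally, Example 4.1 of [13]. The test (2) does not see the skew part of a mapping, so for constant $g$ it never reduces the step, even when $K$ is unbounded. (Unbounded $K$ lies outside the hypotheses of [13].) Under Conditions 1–3 below, we obtain the following results.

- For bounded $K$, the coefficients $\beta_n$ converge, and we compute the limit of the error quotients for every starting point (Theorem 3.4). If $g$ is not constant, we assume that the lowest frequency of the initial residual is positive.
- For $g\equiv1$ and arbitrary $K$, we bound $\beta_1+\dots+\beta_n$ from above along every run, with constants independent of $\|K\|$ (Theorem 3.7). This gives a condition under which every run stalls at a non-solution. Together with an elementary lower bound, it gives the exact order of the logarithm of the error when $L_n=O(\sqrt n)$ and the lowest frequency is positive (Corollary 3.8).
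- The exponent in the stalling condition is optimal (Theorem 3.9).

Following the spectral measure of the residual, and looking for a monotone variance, is Akaike's idea [1]; see [6, 10] for later developments. For constant $g$, a step of Algorithm 1 acts on the error as a step of GMRES(1) for a normal operator. Vecharynski and Langou [14] showed that the quotients of such an iteration are non-decreasing for normal matrices, without identifying their limit. Lemma 3.2 uses their device of pairing one step with the adjoint of the next. Worst-case factors of GMRES(1) for symmetric and shifted skew-symmetric matrices are given in [9]. For unbounded operators, Caruso and Michelangeli [4, 5] proved convergence of conjugate gradients and Krylov solvability under (quasi-)analyticity assumptions on the data.

Section 2 fixes notation. Section 3 contains the results and their proofs, Sect. 4 gives examples, and Sect. 5 concludes.

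## 2 Preliminaries

Let $K$ be a densely defined operator on $H$ with $K^*=-K$. Then $-K^2$ is self-adjoint and non-negative, and its spectral projections $P(\Omega)$, $\Omega\subset[0,\infty)$, commute with $K$. The *spectral measure* of $u\in H$ is $\Omega\mapsto\|P(\Omega)u\|^2$. The *frequencies* of $u$ are the square roots of the points of its support.

For $m\ge1$ and $t\ge0$ put
$$Q_m(t)=(t-m)^2+t=\left(t-m+\tfrac12\right)^2+m-\tfrac14,\qquad q_m(t)=\frac{Q_m(t)}{m^2}=1-\frac{2t}m+\frac{t(1+t)}{m^2}.$$

**Lemma 2.1** *We have*
$$(1+t)Q_m(t)=m^2+t(1+t-m)^2,\qquad\frac1{1+t}\le q_m(t)\le\max\{1,t/m\}^2.\tag{3}$$
*If $u\in D(K^2)$, the spectral measure of $u-m^{-1}(K-K^2)u$ has density $q_m$ with respect to that of $u$.*

*Proof* The identity is checked by expansion and gives the lower bound. If $t\le m$, then $1+t\le2m$, so $q_m(t)\le1$. If $t\ge m$, then $Q_m(t)=t^2-m(t-m)-t(m-1)\le t^2$.

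Since $Ku$ is orthogonal to both $u$ and $K^2u$,
$$\|u-m^{-1}(K-K^2)u\|^2=\|u+m^{-1}K^2u\|^2+m^{-2}\|Ku\|^2.$$
Apply this to $P(\Omega)u$. □

**Lemma 2.2** [7]

i) (Chebyshev) *If $\pi$ is a probability measure on $\mathbb R$ and $F,G\in L^2(\pi)$ are non-decreasing, then $\int FG\,d\pi\ge\int F\,d\pi\int G\,d\pi$.*

ii) (Carleman) *For positive numbers $a_k$, $\sum_{k\le n}(a_1\cdots a_k)^{1/k}\le e\sum_{k\le n}a_k$.*

## 3 Main results

We assume the following throughout.

**Condition 1** $C=H$ and $Ax=g(x)(Kx-f)$, where $K$ is skew-adjoint, $f\in H$, and $g$ is Hölder continuous on $H$ with values between two positive constants. If $K$ is unbounded, $g$ is constant.

**Condition 2** The solution set $Z=\{x\in D(K):Kx=f\}$ is non-empty.

**Condition 3** $x_1\in D(K)\setminus Z$, and $Kx_1-f\in D(K^n)$ for every $n$.

Put $x^*=P_Zx_1$, $e_n=x_n-x^*$ and $r_n=Kx_n-f=Ke_n$. Replacing $(K,f,g)$ by $(cK,cf,g/c)$ with $c>0$ does not change $A$. In the lemmas and in all proofs we therefore normalize so that $\gamma g(x^*)=1$.

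Let $\eta_n$ and $\nu_n$ be the spectral measures of $e_n$ and $r_n$. Then $d\nu_n=t\,d\eta_n$, and $\eta_1(\{0\})=0$ because $e_1\perp\ker K$. Write
$$E_n=\|e_n\|^2,\qquad R_n=\|r_n\|^2,\qquad\pi_n=\nu_n/R_n.$$

**Lemma 3.1** *The test (2) is equivalent to $g(y)\ge(1-\mu)g(x_n)$. Algorithm 1 is well defined and never stops. With $\gamma_n=\lambda_ng(x_n)$ and $\tilde m_n=\int(1+\gamma_n^2t)\,d\pi_n$,*
$$\beta_n=\frac{g(x_n)}{g(y_n)\tilde m_n},\qquad\frac{d\eta_{n+1}}{d\eta_n}=\frac{d\nu_{n+1}}{d\nu_n}=q_{\tilde m_n}(\gamma_n^2t),\qquad E_n-E_{n+1}=\frac{\gamma_n^2R_n}{\tilde m_n}.\tag{4}$$

*Proof* Suppose that $r_n\ne0$ lies in the domain of every power of $K$. A trial point satisfies $x_n-y=\lambda g(x_n)r_n$. Skew-adjointness gives
$$\langle Ax_n-Ay,x_n-y\rangle=(g(x_n)-g(y))\langle r_n,x_n-y\rangle.$$
This proves the first assertion, and the line search terminates because $g$ is continuous.

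Next, $d_n=\lambda_ng(y_n)(I-\gamma_nK)r_n\neq0$. This gives the formula for $\beta_n$, and
$$e_{n+1}=e_n-\tilde m_n^{-1}(\gamma_nK-\gamma_n^2K^2)e_n.$$
Lemma 2.1 gives the density. It is positive, so $r_{n+1}\ne0$. Integrating $1-q_{\tilde m_n}(\gamma_n^2t)$ against $\eta_n$ gives the last formula. □

For a probability measure $\pi$ on $[0,\infty)$ with finite moments, define
$$m=\int(1+t)\,d\pi,\qquad v=\operatorname{Var}_\pi(t),\qquad\sigma=\int Q_m\,d\pi=v+m,\qquad w=v-m=\sigma-2m.$$
The quantities belonging to $\pi_n$ are written $m_n,v_n,\sigma_n,w_n$. The next lemma shows that every change in $m$ forces an increase in $w$.

**Lemma 3.2** *Let $d\pi'=\sigma^{-1}Q_m\,d\pi$, and let $m',\sigma',w'$ belong to $\pi'$. Then*
$$\sigma\le mm',\qquad m\le m'^2,\tag{5}$$
*and, with $G(t)=(t-m)(t-m')+t$,*
$$w'-w=\frac{m(m'-m)^2+\operatorname{Var}_\pi(G)}{\sigma}.\tag{6}$$

*Proof* By (3),
$$\sigma m'=\int\big[m^2+t(1+t-m)^2\big]\,d\pi\ge m^2.$$
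Also $\sigma=\int[m+t(1+t-m)]\,d\pi$. The Cauchy–Schwarz inequality therefore gives $\sigma^2\le\int(1+t)\,d\pi\cdot\sigma m'$. Hence $\sigma\le mm'$, and $m^2\le\sigma m'\le mm'^2$.

For (6), we use $Q_mQ_{m'}=G^2+(m'-m)^2t$ and $\int G\,d\pi=\sigma+m'-m$. Integration gives
$$\sigma\sigma'=(\sigma+m'-m)^2+\operatorname{Var}_\pi(G)+(m'-m)^2(m-1).$$
Expanding the square and dividing by $\sigma$ yields (6). □

If $g$ is constant, then $\gamma_n=1$, $\beta_n=1/m_n\le1$ and $\pi_{n+1}=\pi_n'$. By (3) and Jensen's inequality, we then also have
$$u_n:=\frac{R_{n+1}}{R_n}=\frac{\sigma_n}{m_n^2},\qquad\frac{R_{n+1}}{R_1}\ge\int(1+t)^{-n}d\pi_1\ge m_1^{-n}.\tag{7}$$

Put $S_n=\beta_1+\dots+\beta_n$.

**Lemma 3.3** *Let $g$ be constant. For $B>0$ and $0<\varepsilon\le1$,*
$$\eta_1([0,B])\,e^{-2B(1+B)S_n}\le E_{n+1}\le\eta_1([0,\varepsilon))+E_1e^{-\varepsilon S_n}.\tag{8}$$
*If $\sum\beta_n=\infty$, then $x_n\to x^*$. Otherwise $\{x_n\}$ converges in norm to a point outside $Z$.*

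*Proof* On $[0,B]$ we have
$$\log(1/q_{m_n})\le(1-q_{m_n})/q_{m_n}\le2\beta_nB(1+B),$$
which gives the left inequality.

Put $\kappa=\eta_1([0,\varepsilon))$. Since $q_{m_n}\le1$ on $[0,1]$, we have $R_n\ge\varepsilon(E_n-\kappa)$. By (4), $E_{n+1}-\kappa\le(1-\varepsilon\beta_n)(E_n-\kappa)$, and the right inequality follows. If $S_n\to\infty$, letting $\varepsilon\to0$ shows that $E_n\to0$.

Now suppose that $\sum\beta_n<\infty$. For each $B$,
$$\|P([0,B])(e_{n+1}-e_n)\|\le\beta_n\sqrt{B(1+B)}\,\|e_1\|,$$
so $P([0,B])e_n$ converges. From $q_{m_n}\le1+\beta_n^2t(1+t)$ and (4),
$$\eta_{n+1}((B,\infty))\le\eta_n((B,\infty))+E_n-E_{n+1}.$$
Thus $\eta_n((B,\infty))\le\eta_N((B,\infty))+E_N-\lim_kE_k$ for $n\ge N$. This bound can be made arbitrarily small by choosing first $N$ and then $B$. Hence $\{e_n\}$ converges. Its limit is orthogonal to $\ker K$, and is non-zero by (8). Since $Z=x^*+\ker K$, the limit of $\{x_n\}$ is not in $Z$. □

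### 3.1 The exact rate for bounded operators

Let $\omega_-\le\omega_+$ be the infimum and supremum of the frequencies of $r_1$.

**Theorem 3.4** *Assume Conditions 1–3, with $K$ bounded. Assume also that $g$ is constant or that $\omega_->0$. Put $a=(\gamma g(x^*)\omega_-)^2$ and $b=(\gamma g(x^*)\omega_+)^2$. Then $x_n\to x^*$,*
$$\lim_{n\to\infty}\beta_n=\min\Big\{\frac1{1+a},\frac2{1+a+b}\Big\},$$
*and*
$$\lim_{n\to\infty}\frac{\|x_{n+1}-x^*\|^2}{\|x_n-x^*\|^2}=\theta:=\begin{cases}\dfrac1{1+a},&b\le a+1,\\[2mm]1-\dfrac{4ab}{(1+a+b)^2},&b\ge a+1.\end{cases}$$

*Proof* By (4), all $\pi_n$ have the same support, whose end points are $a$ and $b$. In particular $1+a\le m_n\le1+b$.

**Claim 1** *$E_n\to0$, and $\epsilon_n:=|\gamma_n-1|$ is summable.*

For constant $g$ this follows from Lemma 3.3. Otherwise $a>0$. By Lemma 3.1 and uniform continuity of $g$, the test (2) is passed whenever $\lambda\|r_n\|$ is below a fixed positive number. The sequence $\{r_n\}$ is bounded by (4), so $\gamma_n$ stays between two positive constants.

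Since $R_n\ge aE_n$, (4) now shows that $E_n\to0$ geometrically. Hence $\lambda_n=\gamma$ for large $n$. Hölder continuity of $g$ then gives geometric decay of $\epsilon_n$.

**Claim 2** *$w_n$ has a limit $w$, $m_{n+1}-m_n\to0$, and $\operatorname{Var}_{\pi_n}(Q_{m_n})\to0$.*

Uniformly on $[a,b]$,
$$\frac{d\nu_{n+1}}{d\nu_n}=q_{m_n}(t)\,(1+O(\epsilon_n)).\tag{9}$$
So $\pi_{n+1}$ and $\pi_n'$ differ by $O(\epsilon_n)$ in total variation, and (6) holds for the pair $\pi_n,\pi_{n+1}$ up to an error $O(\epsilon_n)$. The sequences $w_n$ and $\sigma_n\ge1$ are bounded. Therefore $w_n$ converges, and both terms in the numerator of (6) tend to zero. Finally, $G-Q_{m_n}=(m_n-m_{n+1})(t-m_n)$ tends to zero uniformly on $[a,b]$.

**Claim 3** *$m_n$ converges.*

By Claim 2, the cluster points of $\{m_n\}$ form a compact interval $J$. Given $m\in J$, take a subsequence along which $m_n\to m$ and $\pi_n\to\pi$ weakly. Then $\pi$ has mean $m-1$ and variance $w+m$, and $Q_m$ is constant $\pi$-almost everywhere. Hence $\pi$ is carried by the points
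$$t_\pm(m)=m-\tfrac12\pm\sqrt{w+m+\tfrac14}.$$
Since the mean is less than $m-\frac12$, the point $t_-(m)$ is an atom of $\pi$. In particular $a\le t_-(m)\le m-1$.

Let $\underline m=\min J$. Take a compact set $F\subset(a,\underline m-\frac12)$ and a number $a'$ with $a<a'<\min F$. For large $n$, $t\in F$ and $t'\in[a,a']$,
$$Q_{m_n}(t')-Q_{m_n}(t)=(t-t')(2m_n-1-t-t')\ge(\min F-a')^2.$$
By (9), $\pi_n(F)/\pi_n([a,a'])\to0$. So no limit measure charges $(a,\underline m-\frac12)$.

The interval $t_-(J)\subset[a,\infty)$ therefore misses $(a,\underline m-\frac12)$, yet it contains a point not exceeding $\underline m-1$. Thus $t_-(J)=\{a\}$. The equation $t_-(m)=a$ has at most two solutions, so $J$ is a single point $m$.

**Claim 4** *$m=\max\{1+a,(1+a+b)/2\}$.*

By (9) and the description of $\pi$, we have $R_{n+1}/R_n\to q_m(a)$. Applying (9) on small neighborhoods of $b$ gives $\liminf R_n^{1/n}\ge q_m(b)$. Hence $q_m(b)\le q_m(a)$, which implies $m\ge(1+a+b)/2$.

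If this inequality is strict, then $t_+(m)=2m-1-a>b$. In that case $\pi$ is the unit mass at $a$, and $m=1+a$. Since $m\ge1+a$ in any case, the claim follows.

By (4), $\beta_n\to1/m$, and the quotients of consecutive differences $E_n-E_{n+1}$ tend to $q_m(a)=\theta$. As $E_n=\sum_{k\ge n}(E_k-E_{k+1})$, we conclude that $E_{n+1}/E_n\to\theta$. □

**Remark 3.1** The rate does not involve $\mu$ or $l$. If $H$ is finite-dimensional and $K$ is invertible, it is the same for all $x_1$ outside two proper affine subspaces.

For constant $g$, the coefficient $\beta_n$ minimizes $\|e_n-\beta d_n\|$ over $\beta$. Comparison with $\beta=1/m$ gives $E_{n+1}\le\theta E_n$ for all $n$. So every run is asymptotically a worst run for its frequency interval.

Steepest descent corresponds to a multiplier $(t-m)^2$ with $m$ the mean of $\pi$. It is the extra term $t$ in $Q_m$ that rules out Akaike's two-cycles.

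### 3.2 Estimates without a Lipschitz constant

From now on $Ax=Kx-f$, and $K$ may be unbounded. Define
$$L_k=\left(\frac{\|K^kr_1\|}{\|r_1\|}\right)^{1/k},\qquad T_k=\left(\frac{\|(I-\gamma K)^kr_1\|}{\|r_1\|}\right)^{2/k}.$$
In our normalization, with $s=1+t$, we have $T_k^k=\int s^kd\pi_1$ and $T_1=m_1$. Both sequences are positive and non-decreasing. By Minkowski's inequality, in the original scaling,
$$\max\{1,\gamma^2L_k^2\}\le T_k\le1+\gamma^2L_k^2.\tag{10}$$
The signs $\lesssim$ and $\gtrsim$ hide positive constants that depend only on an upper bound for $T_1$.

The first lemma limits how much of the high-frequency part of the residual one step can remove. Its usefulness is that the factors $u_n$ telescope.

**Lemma 3.5** *Let $T>0$, $k\ge1$ and $\phi_k=s^k\mathbf 1_{\{s\ge T/2\}}$. Then*
$$\int\phi_k\,d\nu_{n+1}\ge\frac{u_n^2}4\int\phi_k\,d\nu_n.$$

*Proof* We may assume $\int\phi_k\,d\nu_n>0$. Let $\rho$ be the probability measure proportional to $\phi_k\,d\nu_n$, and write $\int s\,d\rho=m_n+y$. Apply Lemma 2.2 i) to the measure $m_n^{-1}s\,d\pi_n$ and the functions $s$ and $\phi_k/s$. It gives $y\ge v_n/m_n$, that is, $y+1\ge\sigma_n/m_n$. By Jensen's inequality,
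$$\int Q_{m_n}\,d\rho\ge y^2-y+m_n\ge y^2-y+1\ge\frac{(y+1)^2}4\ge\frac{\sigma_n^2}{4m_n^2}.$$
Divide by $m_n^2$ and use (7). □

**Lemma 3.6** *There is $T_*$, depending only on an upper bound for $T_1$, such that whenever $T_*\le T\le\min\{T_N,N^3\}$,*
$$w_{2N+2}\gtrsim\min\{T^2,N^{1/2}T^{3/2}\}.$$

*Proof* Put $W=w_{2N+2}+m_1$. Since $w_1\ge-m_1$, Lemma 3.2 gives $W\ge0$ and
$$\sum_{n\le2N+1}\frac{m_n(m_{n+1}-m_n)^2}{\sigma_n}\le W,\qquad\sigma_n\le W+2m_n\quad(n\le2N+2).\tag{11}$$
We may assume $W\le T^2$, since otherwise the assertion holds for large $T_*$. Then (11) yields $|m_{n+1}-m_n|\le W+1\le N^6+1$ for $n\le 2N+1$. A large $T_*$ forces $N$ to be large, so we can arrange that
$$m_n\le2^N\quad(n\le2N+2).\tag{12}$$
Put $\tau=T/(8m_1)$.

**Claim 1** *At least $N/2$ indices $n\le2N+1$ satisfy $m_n>\tau$.*

Otherwise at least $N$ indices $n\le2N$ satisfy $\max\{m_n,m_{n+1}\}\le\tau$. Select exactly $N$ of them. For a selected $n$ and $s\ge T/2$, we have $t-m_n\ge s-2\tau\ge s/2$. Also $u_n\le m_{n+1}/m_n\le\tau/m_n$ by (5). Hence $q_{m_n}\ge u_n^2s^2/(4\tau^2)$ on $\{s\ge T/2\}$, and
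$$\int\phi_{k-2}\,d\nu_{n+1}\ge\frac{u_n^2}{4\tau^2}\int\phi_k\,d\nu_n.\tag{13}$$
Since $T\le T_{2N+1}$, we have $\int\phi_{2N+1}\,d\nu_1\ge R_1T^{2N+1}/2$. Starting with $k=2N+1$, apply (13) at the selected indices and Lemma 3.5 at the other $N$ indices. We obtain
$$m_{2N+1}R_{2N+1}\ge\int\phi_1\,d\nu_{2N+1}\ge\frac1{(4\tau)^{2N}}\left(\frac{R_{2N+1}}{R_1}\right)^2\frac{R_1T^{2N+1}}2.$$
By (7), $m_{2N+1}\ge4^NT/2$. This contradicts (12).

**Claim 2** *The number $U=W+2\tau$ satisfies $U\gtrsim\min\{T^2,N^{1/2}T^{3/2}\}$.*

At the indices of Claim 1, (11) gives $\sigma_n/m_n\le U/\tau$. There are two cases.

*Case 1: at least $N/4$ of these indices satisfy $m_{n+1}\le m_n/2$.* Each contributes at least $\tau^3/(4U)$ to the sum in (11). Thus $U^2\ge N\tau^3/16$.

*Case 2: at least $N/4$ of them satisfy $m_{n+1}>m_n/2$.* At each of these, $\sigma_n/(m_nm_{n+1})\le2U/\tau^2$. At every index this quotient is at most $1$, by (5). On the other hand, (7) and (12) give
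$$\prod_{n\le2N+1}\frac{\sigma_n}{m_nm_{n+1}}=\frac{R_{2N+2}}{R_1}\,\frac{m_1}{m_{2N+2}}\ge(2m_1^2)^{-N}.$$
Therefore $2U/\tau^2\ge(2m_1^2)^{-4}$.

This proves Claim 2. Finally, $w_{2N+2}=U-2\tau-m_1$ and $U\gtrsim T^{3/2}$. So $w_{2N+2}\ge U/2$ if $T_*$ is large enough. □

**Theorem 3.7** *Assume Conditions 1–3 with $g\equiv1$. For every $n$,*
$$\sum_{k\le n}\frac1{T_k}\ \lesssim\ \sum_{k\le n}\beta_k\ \lesssim\ \sum_{k\le n}\left(\frac1{T_k}+\frac1{\sqrt{kT_k}}\right).\tag{14}$$
*The constants depend only on an upper bound for $T_1$.*

*Proof*

**Claim 1** *Let $N\ge1$, $T=\min\{T_N,N^3\}$ and $z=N/T$. Then*
$$\sum_{4N<n\le8N}\beta_n\lesssim z+\sqrt z.$$

If $T<T_*$, this follows from $\beta_n\le1$. Otherwise put $w=w_{2N+2}$. Lemma 3.6 gives $w>0$ and
$$N^2/w\lesssim\max\{z^2,z^{3/2}\}.\tag{15}$$
Let $n\ge4N$. By (5) and (6),
$$w\le w_n\le\sigma_n\le m_nm_{n+1}\le m_{n+1}^3.$$
If $m_n\le2m_{n+1}$, it follows that $\beta_{n+1}\le\sqrt{2/w}$. If $m_n>2m_{n+1}$, then (5) and (6) give
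$$w_{n+1}-w_n\ge\frac{m_n^2}{4m_{n+1}}\ge\frac{w_n^2\beta_{n+1}^3}4.$$
Since $w_n\beta_{n+1}^3\le1$, this implies
$$\frac1{w_n}-\frac1{w_{n+1}}\ge\frac{\beta_{n+1}^3}5.$$
The cubes of the coefficients of this second kind therefore sum to at most $5/w$. By Hölder's inequality,
$$\sum_{4N<n\le8N}\beta_n\le4N\sqrt{2/w}+(4N)^{2/3}(5/w)^{1/3}.$$
The claim now follows from (15).

**Claim 2** *The right inequality in (14) holds.*

Since $T_k$ is non-decreasing,
$$z+\sqrt z\le\frac2N+2\sum_{N/2<k\le N}\left(\frac1{T_k}+\frac1{\sqrt{kT_k}}\right).$$
Sum Claim 1 over those $N=1,2,4,\dots$ with $4N<n$. The terms $2/N$ and the first four coefficients contribute a bounded amount, which is absorbed by the term $1/T_1$.

**Claim 3** *The left inequality in (14) holds.*

Fix $k$, and choose $j\le k$ with $m_j=\max_{i\le k}m_i$. Let $\Omega=\{s\ge m_j/2\}$. From $m_jR_j=\int s\,d\nu_j$ we get $R_j\le\int_\Omega2\beta_js\,d\nu_j$. For each $i\le k$, on $\Omega$ we have $2\beta_is\ge1$, and hence $q_{m_i}\le(2\beta_is)^2$ by (3). Together with (7), this gives
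$$m_1^{-k}\le R_j/R_1\le4^k(\beta_1\cdots\beta_k)^2\,T_{2k}^{2k}.$$
Thus $1/T_{2k}\le2\sqrt{m_1}\,(\beta_1\cdots\beta_k)^{1/k}$. As in Carleman's treatment of the moment problem, Lemma 2.2 ii) now yields
$$\sum_{k\le n}\frac1{T_k}\le\beta_1+2\sum_{k\le n}\frac1{T_{2k}}\le(1+4e\sqrt{m_1})\,S_n.\qquad□$$

**Corollary 3.8** *Assume Conditions 1–3 with $g\equiv1$.*

i) *If*
$$\sum_{n\ge1}\frac1n\left(\frac n{L_n^2}\right)^{1/2}<\infty,\tag{16}$$
*then, for all $\gamma,l,\mu$, the sequence $\{x_n\}$ converges in norm to a point that is not a solution.*

ii) *If $\sum L_n^{-2}=\infty$, then $x_n\to x^*$.*

iii) *If $L_n=O(\sqrt n)$ and $\omega_->0$, there are $c_1,c_2>0$, depending on the data, such that for all large $n$*
$$\exp\Big(-c_1\sum_{k\le n}L_k^{-2}\Big)\le\|x_{n+1}-x^*\|\le\exp\Big(-c_2\sum_{k\le n}L_k^{-2}\Big).$$

*Proof* By (10) and $L_k\ge L_1>0$, the numbers $T_k$ and $L_k^2$ are comparable. Parts i) and ii) follow from Theorem 3.7 and Lemma 3.3.

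In iii) we have $T_k=O(k)$. Both sides of (14) are then comparable to $\sum_{k\le n}L_k^{-2}$, which tends to infinity. Apply (8), choosing $B$ with $\eta_1([0,B])>0$ and $\varepsilon$ with $\eta_1([0,\varepsilon))=0$. □

### 3.3 Optimality of the exponent

The term $(kT_k)^{-1/2}$ in (14) accounts for runs in which long and short steps alternate for a long time. By (6) such alternation is eventually damped, but a new high frequency can restart it.

**Theorem 3.9** *Let $K=d/d\xi$ on the real space $L^2(\mathbb R/2\pi\mathbb Z)$, and take $g\equiv1$, $\gamma=1$ and $x_1=0$. There is a smooth $f$ of mean zero such that $x_n\to x^*$, although*
$$\sum_{n\ge1}\frac1n\left(\frac n{L_n^2}\right)^\alpha<\infty\quad\text{for every }\alpha>\tfrac12.$$
*Thus the exponent in (16) cannot be increased, and the condition in Corollary 3.8 ii) is not necessary.*

*Proof* The coefficients $\beta_n$ depend only on $\nu_1$. We construct this measure with atoms at perfect squares. In Claims 1 and 2, fix a non-zero finitely supported measure $\nu$ on $(0,b]$, an integer $k\ge2$, and $0<\delta\le1/20$.

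**Claim 1** *There is $z>0$ with the following property. Add to $\nu$ an atom of mass $z\Lambda^{2-2k}$ at $\Lambda$, run the algorithm from this measure, and put $p_n=\pi_n(\{\Lambda\})$. As $\Lambda\to\infty$, the coefficients $\beta_1,\dots,\beta_{k-1}$ tend to those generated by $\nu$, and $p_k\to3\delta/2$.*

Let $\beta_i^0$ be the coefficients generated by $\nu$. By induction on $n\le k$, the part of $\nu_n$ on $(0,b]$ tends to its unperturbed value, and
$$\nu_n(\{\Lambda\})=(1+o(1))\,z\Lambda^{2n-2k}\prod_{i<n}(\beta_i^0)^2.$$
Indeed, for $n<k$ the new atom contributes $O(\Lambda^{-1})$ to $\int(1+t)\,d\nu_n$, so $\beta_n\to\beta_n^0$. At $n=k$ its mass tends to a positive multiple of $z$, and we choose $z$ accordingly.

**Claim 2** *Put $I=\lfloor\delta^2\Lambda\rfloor$. For large $\Lambda$, $\ \sum_{n=k}^{k+2I}\beta_n>\delta/7$.*

Write $p=p_n$ and $\zeta_n=\log(p_n/(1-p_n))$. Let $\pi^0$ be $\pi_n$ conditioned on $(0,b]$, and put $D=\Lambda-\int t\,d\pi^0$. Then
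$$Q_{m_n}(\Lambda)=((1-p)D-1)^2+\Lambda,\qquad\int Q_{m_n}\,d\pi^0=(pD+1)^2+O(1).$$
Hence, uniformly in $\pi^0$ and for $p$ in a compact subset of $(0,1)$,
$$\zeta_{n+1}=-\zeta_n+\frac1\Lambda\left(\frac1{(1-p)^2}-\frac2{p(1-p)}\right)+O(\Lambda^{-2}).$$
In particular $p_{n+1}=1-p+O(\Lambda^{-1})$. A second application gives
$$\zeta_{n+2}-\zeta_n=\frac1\Lambda\left(\frac1{p^2}-\frac1{(1-p)^2}\right)+O(\Lambda^{-2}).$$
For large $\Lambda$ and $p\in[\delta,6\delta]$, this difference lies in $[0,1/(\delta^2\Lambda)]$.

We start with $p_k\in(\delta,2\delta)$. By induction, for $0\le i\le I$ we have $\zeta_k\le\zeta_{k+2i}\le\zeta_k+i/(\delta^2\Lambda)$, and so $\delta\le p_{k+2i}\le ep_k<6\delta$. Consequently
$$m_{k+2i}\le1+b+6\delta\Lambda\le7\delta\Lambda.$$
Since $I+1>\delta^2\Lambda$, the claim follows.

**Construction.** Start with a unit atom at $1$, and put $k_1=2$ and $\delta_j=1/(20j)$. At stage $j$, apply the claims to the measure built so far, with $k=k_j$ and $\delta=\delta_j$. This adds an atom of mass $\varepsilon_j=z_j\Lambda_j^{2-2k_j}$ at a perfect square $\Lambda_j$. Put $k_{j+1}=k_j+2\lfloor\delta_j^2\Lambda_j\rfloor+1$. We take $\Lambda_j$ so large that the new measure satisfies
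$$\sum_{k_i\le n<k_{i+1}}\beta_n>\delta_i/7\quad(i\le j),\tag{17}$$
and that
$$2\Lambda_j^{-2k_j}\le\varepsilon_j\le2^{-j}\Lambda_j^{3-2k_j},\qquad k_{j+1}\le3\delta_j^2\Lambda_j,\qquad4k_j\log\Lambda_j\le\delta_j^2\Lambda_j^{1/2}.\tag{18}$$

Let $\nu_1$ be the sum of all these atoms. By (18), its mass is at most $2$ and all its moments are finite. It is the spectral measure of the smooth function
$$f(\xi)=\pi^{-1/2}\Big(\cos\xi+\sum_j\sqrt{\varepsilon_j}\cos(\sqrt{\Lambda_j}\,\xi)\Big).$$
Each $\beta_n$ is a continuous function of finitely many moments. So (17) holds for $\nu_1$ and all $i$, with $\ge$ in place of $>$. Thus $\sum\beta_n=\infty$, and $x_n\to x^*$ by Lemma 3.3.

It remains to estimate the series. By (18), $L_n^2\ge\Lambda_j^{1-2k_j/n}$. This is at least $\Lambda_j^{1/2}$ for $n\ge4k_j$, and at least $\Lambda_j/e$ for $n\ge4k_j\log\Lambda_j$. Splitting the sum at the latter point and using (18), we obtain
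$$\sum_{4k_j\le n<4k_{j+1}}\frac1n\left(\frac n{L_n^2}\right)^\alpha\le c_\alpha\left[\left(\frac{4k_j\log\Lambda_j}{\Lambda_j^{1/2}}\right)^\alpha+\left(\frac{k_{j+1}}{\Lambda_j}\right)^\alpha\right]\le c_\alpha'\delta_j^{2\alpha}.$$
The right side is summable in $j$ when $\alpha>1/2$. □

## 4 Illustrations

**Example 4.1** The mapping in [13, Example 4.1] equals $g(x)K(x-x^*)$, where $K$ is a rotation by a right angle, $x^*=(0,-1)^T$ and $g(x)=\|x-(0,1)^T\|^2$. Suppose that the starting point is close enough to $x^*$ and different from it. Then all trial points stay in a ball on which $g$ is positive and the projection onto the feasible box is inactive. After modifying $g$ outside this ball, Theorem 3.4 applies with $a=b=16\gamma^2$. The quotients $\|x_{n+1}-x^*\|/\|x_n-x^*\|$ therefore tend to $(1+16\gamma^2)^{-1/2}$, whatever $\mu$ and $l$ are.

**Example 4.2** Consider the periodic equation $x'=f$, with $x_1=0$ and
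$$f(\xi)=\sum_{j\ge1}e^{-j^\alpha}\sin j\xi,\qquad\alpha>0.$$
Here $L_n$ is of order $n^{1/\alpha}$. Corollary 3.8 gives the following for every $\gamma$.

| Decay exponent | Behavior of the error |
|---|---|
| $\alpha>2$ | $\exp(-\Theta(n^{1-2/\alpha}))$ |
| $\alpha=2$ | $n^{-\Theta(1)}$ |
| $\alpha<2$ | tends to a positive limit |

For $1<\alpha<2$ the function $f$ is entire, and a solution lies in the closure of the Krylov space by [5]. Algorithm 1 nevertheless fails to reach it.

**Example 4.3** Take $\alpha=1$ in Example 4.2, fix $\gamma$, and restrict the problem to the frequencies $j\le M$. It is now finite-dimensional and satisfies all hypotheses of [13]. Uniformly in $M$, the number $T_1$ is bounded and $L_k\ge c\min\{k,M\}$. By (14), $S_n$ is bounded independently of $M$ for $n\le M^2$. By (8), the error during the first $M^2$ iterations stays above a positive constant independent of $M$. Although the line search never backtracks, reaching a fixed small accuracy takes at least as many iterations as the square of the Lipschitz constant.

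## 5 Conclusions

For the bounded problems of Theorem 3.4, the numerical observation in [13] holds in an exact asymptotic form. The rate depends only on $\gamma g(x^*)$ and the extreme frequencies of the initial residual. For unbounded skew-adjoint operators, no starting point satisfying (16) leads to a solution, and the exponent in (16) is optimal. Both the rate theorem and the stalling theorem rest on the identity (6).

We give no criterion for the data that satisfy neither (16) nor $\sum L_n^{-2}=\infty$, although Theorem 3.9 shows that convergence can occur there. Active constraints and operators with a non-zero symmetric part are not covered.
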